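\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\clip}{clip}

\title{Transformers Solve Non-Linear Filtering at Polynomial Size\\ If and Only If One-Way Functions Do Not Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
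Transformers can approximate the optimal filter of a conditionally Gaussian system. We determine when they can approximate general non-linear, path-dependent filters without the curse of dimensionality. Networks of size polynomial in the dimension and the inverse accuracy suffice for all efficiently described Lipschitz systems if and only if one-way functions do not exist. The equivalence remains true if the signal is a standard Ornstein--Uhlenbeck process and the sensor is $\delta$-Lipschitz in the state, for any fixed $\delta>0$. If one-way functions exist, then for one such system the optimal filter removes a fixed fraction of the variance of the signal, while no polynomial-size network does asymptotically better than ignoring the data. Conditionally Gaussian systems, in contrast, always admit polynomial-size neural filters. The same construction gives an unconditional lower bound for algorithms which access the model through evaluations. Finally, polynomial-size approximation of the robust filter, uniformly over Lipschitz paths, is equivalent to $\NP\subseteq\Ppoly$. The main tool is a sensor which turns rare fluctuations of the observation noise into hidden bits with polynomially large margins.
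\end{abstract}

\section{Introduction}

In weather prediction, tracking and finance, a hidden \emph{signal} $X$ with many coordinates must be estimated from noisy \emph{observations} $Y$. The best estimate is given by the \emph{optimal filter}
\[
\pi_T=\PP(X_T\in\cdot\mid Y_t,\ 0\le t\le T).
\]
Horvath, Kratsios, Limmer and Yang \cite{HKLY} asked whether neural networks can solve this problem. They gave a positive answer for the conditionally Gaussian systems of Liptser and Shiryaev \cite{LS}, whose coefficients are affine in the state and may depend non-linearly on past observations. Their transformer, the Filterformer, approximates $\pi_T$ in the $2$-Wasserstein distance on certain finite-dimensional compact sets of paths.

Two questions remain: what happens beyond the conditionally Gaussian class, and how large the network must be as the dimension $d$ of the signal grows. The second question is the practical reason for using networks at all. Particle filters already converge under weak assumptions, but they can need exponentially many particles \cite{BBL}. Local particle filters avoid this under assumptions of spatial locality and weak interaction \cite{RvH1}. For neural models there are universal approximation theorems \cite{BB,TCBN} and representations of the Kalman filter \cite{GB}. The survey \cite{Qin} goes further and presents a recurrent network as overcoming the curse of dimensionality. We ask whether a polynomial size bound can follow from regularity of the coefficients.

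\paragraph{Connections to Kolmogorov Equations and Posterior Sampling.}
Without conditioning, it can. Expectations of diffusions with Lipschitz, efficiently approximable coefficients are approximated by networks of polynomial size \cite{JSW}. Conditioning, however, is known to be hard in other models. Approximate inference in belief networks is $\NP$-hard \cite{DL}. The closest result to ours is due to Gupta, Jalal, Parulekar, Price and Xun \cite{Gupta}. They show that posterior sampling from linear measurements is intractable if one-way functions exist, by placing the one-way function in a multimodal prior; see also \cite{BH}. Conversely, Impagliazzo and Luby \cite{IL} showed that, without one-way functions, one can condition efficiently in discrete models. This idea underlies characterizations of average-case learning such as \cite{HN}.

These results leave open the regime in which one would most expect a positive theorem: a stable Gaussian signal, a fixed horizon, non-degenerate noise, and a non-linearity whose Lipschitz constant is small and independent of $d$.

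\paragraph{Main Result.}
We consider the systems
\begin{equation}\label{eq:system}
dX_t=b(t,X_t,Y)\,dt+dW_t,\qquad dY_t=h(t,X_t,Y)\,dt+dV_t,
\end{equation}
whose coefficients may depend on the past of $Y$, as in \cite{HKLY}. Theorem~\ref{thm:main} states that polynomial-size networks approximate $\pi_T$ for all efficiently described Lipschitz systems of this form exactly when one-way functions do not exist. The whole difficulty is already present when
\begin{equation}\label{eq:weak}
b(t,x,y)=-\tfrac12x,\qquad |h(t,x,y)-h(t,x',y)|\le\delta|x-x'|,
\end{equation}
where $\delta>0$ is an arbitrary constant. If $b$ and $h$ are affine in $x$, polynomial size suffices unconditionally. So, if one-way functions exist, the tractability of conditionally Gaussian filtering is destroyed by perturbations with arbitrarily small Lipschitz constant in the state.

Theorem~\ref{thm:query} is an unconditional lower bound for simulation-based methods. Theorem~\ref{thm:robust} treats uniform approximation over a compact set of paths, which is the type of criterion used in \cite{HKLY}.

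\paragraph{Technical Contributions.}
A cryptographic reduction needs hidden bits on which a Boolean function can be evaluated without error. A standard Gaussian vector offers no such bits to a Lipschitz sensor, because every $1$-Lipschitz statistic has variance at most one. Our main contribution is a way of creating them in the \emph{posterior}, in a fixed time and with an arbitrarily weak sensor (Proposition~\ref{prop:embed}). The upper bounds (Proposition~\ref{prop:upper}) reduce continuous-time filtering to the discrete sampling theorems of \cite{IL,JVV}.

\subsection{The Three-Phase Sensor}
\begin{enumerate}[label=\emph{Phase \arabic*.},wide]
\item The sensor measures $\delta|X^i_t|$ for each $i$. For a small but fixed fraction of the coordinates, the measurement is unusually large. Such a coordinate is very likely to be far from zero, and its sign is unknown.
\item The sensor measures pairwise products of the selected coordinates within blocks. Their large size compensates for the small value of $\delta$. A leading eigenvector then gives most of the signs in each block, up to a common flip, as in spectral synchronization \cite{Singer}. This flip is a hidden bit, and its margin is of the order of the square root of the block size.
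\item The sensor transmits a cryptographic commitment \cite{Naor} to the bit of the largest block, using the other bits as the key. The margins make this possible with a small Lipschitz constant.
\end{enumerate}
The first two phases are invariant under flipping the sign of a block. Sign symmetries of the observations were used for a different purpose, to produce unstable filters, in \cite{RvH2}.

\subsection{Organization of Paper}
Section~\ref{s:setting} gives the assumptions, and Section~\ref{s:model} defines the networks. Section~\ref{s:main} states the theorems and deduces them from three propositions. Section~\ref{s:discussion} discusses their scope. The propositions are proved in Section~\ref{s:proofs}. The appendix contains the cited facts from complexity theory and a routine lemma on networks.

\section{The Setting}\label{s:setting}

Fix $T>0$. We write $|\cdot|$ for the Euclidean norm (the Frobenius norm for matrices), $\|\cdot\|_\infty$ for the uniform norm on paths, and $y^t=y(\cdot\wedge t)$. The function $\psi(u)=\max\{-1,\min\{u,1\}\}$ acts on vectors coordinatewise. The letter $P$ denotes a polynomial in $d$. It may depend on $T$ and on the family of systems, and may change from line to line.

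\subsection{Regularity Conditions on the Partially-Observed System}
A \emph{family} consists of one system \eqref{eq:system} for each $d\ge1$, with $X_t\in\R^d$, $Y_t\in\R^m$ and $m\le P$. The standard Brownian motions $W,V$ and the initial state $X_0\sim N(0,I_d)$ are independent, and $Y_0=0$.

\begin{assumption}[Admissible Families]\label{ass}
There is a constant $L$, independent of $d$, such that the following hold for $g=b$ and $g=h$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Regularity.} We have $|g(t,0,y)|\le P$ and
\[
|g(t,x,y)-g(s,\tilde x,\tilde y)|\le L|x-\tilde x|+P(1+|x|)\big(|t-s|+\|y^t-\tilde y^s\|_\infty\big).
\]
\item \emph{Efficient description.} Let $N,M\ge1$ be integers and put $t_k=kT/N$. A Boolean circuit of size $\poly(d,N,M)$ computes $g(t_k,x,y)$ within $1/M$ whenever $y$ is piecewise linear with nodes $t_0,\dots,t_N$, and the coordinates of $x,y(t_0),\dots,y(t_N)$ lie in $M^{-1}\mathbb Z\cap[-M,M]$.
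\end{enumerate}
\end{assumption}

Condition (i) makes the coefficients non-anticipative and gives a unique strong solution. By Lemma~\ref{lem:networks}, condition (ii) holds if the coefficients can themselves be approximated by polynomial-size networks.

An admissible family is \emph{conditionally Gaussian} if $b$ and $h$ are affine in $x$, and \emph{classical} if they do not depend on $y$. It is \emph{$\delta$-weak} if \eqref{eq:weak} holds. In that case $X$ is stationary and $\E|X_T|^2=d$.

\subsection{Source Spaces for the Robust Filter}
Let $K_d\subset C([0,T],\R^m)$ be the compact set of paths which start at zero and have $1$-Lipschitz coordinates. For a classical system and $y\in K_d$, the robust filter of Clark \cite{Clark} is
\begin{equation}\label{eq:robust}
\pi_T^y(\varphi)=\frac{\E[\varphi(X_T)e^{\ell^y}]}{\E[e^{\ell^y}]},\qquad
\ell^y=\int_0^T\Big(\langle h(t,X_t),\dot y_t\rangle-\tfrac12|h(t,X_t)|^2\Big)dt .
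\end{equation}

\subsection{One-Way Functions}
We say that \emph{one-way functions do not exist} if there is a polynomial $q$ with the following property. For every Boolean circuit $f$ of size $S$ and every $\varepsilon\in(0,1)$, some circuit $I$ of size at most $q(S,1/\varepsilon)$ satisfies
\[
\PP\big[f(I(f(U)))=f(U)\big]\ge1-\varepsilon,
\]
where $U$ is a uniform input. Otherwise we say that they exist. This is the non-uniform, infinitely-often notion. In particular, they exist under the usual cryptographic assumption that some efficiently computable function is one-way against polynomial-size circuits.

\section{The Model: Neural Filters}\label{s:model}

A general filter is not Gaussian, so our networks represent a probability measure by generating samples from it.

\begin{definition}[Neural Filter]
A \emph{neural filter of size $S$} is a map $F(y,U)\in\R^d$ which reads the path $y$ at finitely many fixed times, together with a string $U$ of independent fair bits. It applies to them a composition of affine, ReLU and softmax-attention layers, with skip connections allowed. The number of inputs, the number and width of the layers, and the absolute values of the weights are at most $S$. We write $\hat\pi_F(y)$ for the law of $F(y,U)$.
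\end{definition}

\begin{definition}[Polynomial Solvability]
A family is \emph{polynomially solvable} if, for all $d$ and $\varepsilon\in(0,1)$, there is a neural filter of size $\poly(d,1/\varepsilon)$ with
\[
\E\,\W\big(\hat\pi_F(Y),\pi_T\big)^2\le\varepsilon^2 .
\]
A classical family is \emph{robustly polynomially solvable} if the same holds with the requirement $\sup_{y\in K_d}\W(\hat\pi_F(y),\pi_T^y)\le\varepsilon$.
\end{definition}

The weights may depend on the system in any way. Our upper bounds use only affine and ReLU layers. Our lower bounds use only that a network can be evaluated by a Boolean circuit, so they apply to every architecture with that property.

\section{Main Results}\label{s:main}

\begin{theorem}[Polynomial-Size Filtering and One-Way Functions]\label{thm:main}
For all $T,\delta>0$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Every admissible family is polynomially solvable.
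\item Every $\delta$-weak family is polynomially solvable.
\item One-way functions do not exist.
\end{enumerate}
If one-way functions exist, then there are $c=c(\delta,T)>0$, a $\delta$-weak family and an infinite set $\mathcal D$ of dimensions such that
\begin{equation}\label{eq:bayes}
\E\big|X_T-\E[X_T\mid Y]\big|^2\le(1-c)\,d\qquad(d\in\mathcal D),
\end{equation}
while every sequence of neural filters of size $\poly(d)$ satisfies, as $d\to\infty$ in $\mathcal D$,
\begin{equation}\label{eq:gap}
\E|X_T-F(Y,U)|^2\ge(1-o(1))\,d,\qquad
\E\,\W\big(\hat\pi_F(Y),\pi_T\big)^2\ge(c-o(1))\,d .
\end{equation}
Every conditionally Gaussian family is polynomially solvable, with no complexity assumption.
\end{theorem}

The estimator $F=0$ has mean square error $d$. Thus \eqref{eq:gap} says that a polynomial-size network gains asymptotically nothing from the observations.

The next theorem is unconditional. It covers particle and ensemble methods, as well as networks of any size trained on numerically simulated paths, provided they learn about $h$ only by evaluating it.

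\begin{theorem}[Simulation-Based Methods]\label{thm:query}
Let $T,\delta>0$, and let $d=n^5$ and $m=d+d^2+3n$ with $n$ large. Consider any randomized algorithm which sees the whole path $Y$, evaluates $h$ at no more than $2^{n/2}$ adaptively chosen points, and returns $F\in\R^d$. There is a system satisfying \eqref{eq:weak} and Assumption~\ref{ass}(i) for which \eqref{eq:bayes} and \eqref{eq:gap} hold. The constant $c$, the polynomial $P$ and the $o(1)$ terms depend only on $\delta$ and $T$.
\end{theorem}

\begin{theorem}[The Robust Filter]\label{thm:robust}
For all $T,\delta>0$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Every classical family is robustly polynomially solvable.
\item The single $\delta$-weak family with $m=d^2$ and $h(x)=\frac{\delta}{2\sqrt d}\,\psi(x)\psi(x)^\top$ is robustly polynomially solvable.
\item $\NP\subseteq\Ppoly$.
\end{enumerate}
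\end{theorem}

\subsection{Proof Overview}

Call a map $f:\{\pm1\}^{n+1}\to\{\pm1\}^{3n}$ \emph{binding} if $f(s)$ determines the first bit $s_0$ of $s=(s_0,\dots,s_n)$. The first proposition turns the problem of guessing $s_0$ from $f(s)$ into a weak filtering problem.

\begin{proposition}[Embedding a Boolean Function in a Weak Sensor]\label{prop:embed}
Let $T,\delta>0$. There is $c>0$ such that, for all large $n$ and $d=n^5$, each binding map $f$ gives a sensor $h_f$, with $m=d+d^2+3n$, having the following properties. The signal has drift $-x/2$, and all bounds are uniform in $f$.
\begin{enumerate}[label=(\roman*)]
\item The sensor satisfies \eqref{eq:weak} and Assumption~\ref{ass}(i). Each of its values depends on only one value of $f$, at a point that does not depend on $f$. If $f$ has circuits of size $\poly(n)$, then Assumption~\ref{ass}(ii) holds.
\item $\E\big|\E[X_T\mid Y]\big|^2\ge cd$.
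\item There are a random pair $(Y^\circ,Z)$, with $\|Y^\circ\|_\infty\le d^2$ and $|Z|\le2\sqrt d$, and a linear map $\Gamma:\R^{3n}\to C([0,T],\R^m)$ of norm at most $Tn^{1/4}$, none depending on $f$, such that
\[
\E\langle F(Y),X_T\rangle=\E\big[s_0\,\langle F(Y^\circ+\Gamma f(s)),Z\rangle\big]+o(d)
\]
uniformly over measurable $F$ with $|F|\le2\sqrt d$. Here $s$ is uniform and independent of $(Y^\circ,Z)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Upper Bounds]\label{prop:upper}
An admissible family is polynomially solvable if it is conditionally Gaussian, or if one-way functions do not exist. A classical family is robustly polynomially solvable if $\NP\subseteq\Ppoly$.
\end{proposition}

\begin{proposition}[Hardness of the Robust Filter]\label{prop:np}
Statement (b) of Theorem~\ref{thm:robust} implies $\NP\subseteq\Ppoly$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:main}, \ref{thm:query} and \ref{thm:robust}]
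Theorem~\ref{thm:robust} follows from Propositions~\ref{prop:upper} and~\ref{prop:np}. In Theorem~\ref{thm:main}, (a) trivially implies (b). Proposition~\ref{prop:upper} shows that (c) implies (a), and gives the last assertion. Once \eqref{eq:gap} is proved, it shows that (b) implies (c). For the sensors $h_f$, inequality \eqref{eq:bayes} is Proposition~\ref{prop:embed}(ii). It remains to choose $f$ so that \eqref{eq:gap} holds.

\emph{Step 1: Reduction to a correlation bound.} Let $\Pi$ be the projection onto the centred ball of radius $2\sqrt d$. We claim that \eqref{eq:gap} follows from
\begin{equation}\label{eq:corr}
\E\langle\Pi F,X_T\rangle\le o(d).
\end{equation}
On $\{|X_T|\le2\sqrt d\}$ we have $|X_T-F|\ge|X_T-\Pi F|$, and the complement has exponentially small probability. Hence $\E|X_T-F|^2\ge d-2\E\langle\Pi F,X_T\rangle-o(d)$, which gives the first bound.

For the second, let $\bar X=\E[X_T\mid Y]$ and $\bar F=\E[\Pi F\mid Y]$. Then
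\[
\E\langle\Pi F,X_T\rangle=\E\langle\bar F,\bar X\rangle\ge\|\bar X\|_{L^2}\big(\|\bar X\|_{L^2}-\|\bar F-\bar X\|_{L^2}\big).
\]
So $\|\bar F-\bar X\|_{L^2}\ge\sqrt{cd}-o(\sqrt d)$. Since $\Pi$ is $1$-Lipschitz, this norm is at most $(\E\,\W(\hat\pi_F(Y),\pi_T)^2)^{1/2}+\|X_T-\Pi X_T\|_{L^2}$. The last term tends to zero, and the claim follows.

\emph{Step 2: Networks.} Suppose that one-way functions exist, and let $(G_n)_{n\in\mathcal N}$ be as in Fact~\ref{fact:prg}. We use Naor's commitment \cite{Naor}. Write $\odot$ for the coordinatewise product. There are at most $2^{2n}$ strings $G_n(k)\odot G_n(k')$, so we can fix $r\in\{\pm1\}^{3n}$ different from all of them. The map
\[
f(1,k)=G_n(k),\qquad f(-1,k)=G_n(k)\odot r
\]
is then binding. Multiplication by $r$ preserves the uniform distribution. Therefore every polynomial-size family of circuits $g_n$ with values in $[-1,1]$ satisfies
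\begin{equation}\label{eq:hiding}
\E[s_0\,g_n(f(s))]\to0\qquad(n\to\infty\text{ in }\mathcal N).
\end{equation}
Let $\mathcal D$ consist of the numbers $n^5$ with $n\in\mathcal N$ large. Use the sensor $h_f$ in these dimensions and the sensor $0$ in all others.

Suppose that $\E\langle\Pi F,X_T\rangle\ge\varepsilon d$ for some $\varepsilon>0$ and infinitely many $d\in\mathcal D$. By Proposition~\ref{prop:embed}(iii) and averaging, we can fix values of $(Y^\circ,Z,U)$ such that
\[
g_n(w)=\tfrac1{4d}\big\langle\Pi F(Y^\circ+\Gamma w,U),Z\big\rangle\in[-1,1]
\]
satisfies $\E[s_0g_n(f(s))]\ge\varepsilon/4-o(1)$. The inputs of $F$ are now fixed affine functions of $w$. By Lemma~\ref{lem:networks}(i), a polynomial-size circuit computes $g_n$ within $1/n$. This contradicts \eqref{eq:hiding}, so \eqref{eq:corr} holds.

\emph{Step 3: Algorithms which evaluate $h$.} Let $f$ be a uniformly random injection, which is binding. For fixed $(Y^\circ,Z)$ and fixed internal randomness, the function $g_n$ above makes at most $q=2^{n/2}$ queries to $f$. Given $f(s)$ and the answers so far, and as long as $s$ has not been queried, $s$ is uniform on the points not yet queried. So $s$ is queried with probability at most $q/2^{n+1}$. If it is not, the conditional mean of $s_0$ is at most $q/(2^{n+1}-q)$ in absolute value. Thus $\E[s_0g_n(f(s))]\le3q/2^{n+1}$. By Proposition~\ref{prop:embed}(iii), \eqref{eq:corr} holds on average over $f$, and hence for some $f$.
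\end{proof}

\section{Discussion and Future Work}\label{s:discussion}

The complexity assumptions cannot be weakened, since Theorems~\ref{thm:main} and~\ref{thm:robust} are equivalences. If one-way functions exist, a polynomial guarantee for a neural filter must use more than stability of the signal, non-degeneracy of the noise and weak dependence of the sensor on the state.

Our constant $c(\delta,T)$ is very small when $\delta$ is small. Also, the sensor $h_f$ depends on past observations, with a Lipschitz constant in $y$ that is polynomial in $d$. The last assertion of Theorem~\ref{thm:main} shows that such dependence is harmless for affine sensors, but our average-case lower bounds need it. We do not know whether all \emph{classical} $\delta$-weak families are polynomially solvable for small $\delta$. Theorem~\ref{thm:robust} settles this question only for the robust criterion.

\section{Proofs}\label{s:proofs}

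\subsection{The Three-Phase Sensor -- Proof of Proposition~\ref{prop:embed}}

Put $\tau=T/3$. For $r=1,2,3$, let $\alpha_r$ be the triangular function of height one supported on $[(r-1)\tau,r\tau]$, so that $\int\alpha_r=\tau/2$. All constants in this subsection depend only on $\delta$ and $T$.

\subsubsection{Selecting Large Coordinates}

\begin{lemma}[Selection]\label{lem:select}
Let $x$ be a stationary scalar Ornstein--Uhlenbeck process with covariance $e^{-|t-s|/2}$, let $v\sim N(0,\tau)$ be independent of $x$, and put
\[
\xi=\delta\int_0^\tau\alpha_1(t)|x_t|\,dt+v .
\]
There are an integer $\Lambda\ge1$ and a constant $K$ such that
\[
\lim_{R\to\infty}\PP\Big(\min_{\tau\le t\le T}|x_t|<R\ \Big|\ \xi\ge\Lambda R\Big)=0,
\]
and $\E[x_T^2\mid\xi\ge\Lambda R]\le K^2R^2$ for all large $R$.
\end{lemma}

\begin{proof}
For $t\le\tau$ write $x_t=k_tx_\tau+\tilde x_t$, where $k_t=e^{-(\tau-t)/2}$. The process $\tilde x$ is independent of $x_\tau$, and its covariance $e^{-|t-s|/2}-k_sk_t$ is non-negative. Define
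\[
a=\delta\int_0^\tau\alpha_1k\,dt>0,\qquad
\sigma_0^2=\tau+\delta^2\operatorname{Var}\int_0^\tau\alpha_1\tilde x\,dt,\qquad
\sigma_1^2=\sigma_0^2+a^2 .
\]
Removing the absolute value in $\xi$ gives a smaller variable with law $N(0,\sigma_1^2)$. Hence, as $R\to\infty$,
\begin{equation}\label{eq:p}
p:=\PP(\xi\ge\Lambda R)\ge\exp\Big(-(1+o(1))\frac{\Lambda^2R^2}{2\sigma_1^2}\Big).
\end{equation}

On the other hand, $\xi\le a|x_\tau|+\tilde\xi$ with $\tilde\xi=\delta\int\alpha_1|\tilde x|\,dt+v$. The variable $\tilde\xi$ is the supremum of the centred Gaussian variables $\delta\int\alpha_1\varphi\tilde x\,dt+v$ over continuous $\varphi$ with $|\varphi|\le1$. Each has variance at most $\sigma_0^2$, because the covariance of $\tilde x$ is non-negative. The Borell--TIS inequality \cite[Theorem 2.1.1]{AT} gives $\PP(\tilde\xi\ge\E\tilde\xi+u)\le e^{-u^2/2\sigma_0^2}$ for $u\ge0$. With $D=2e^{T/2}$ and $\Lambda>aD$, it follows that
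\[
\PP(\xi\ge\Lambda R,\ |x_\tau|\le DR)\le\exp\Big(-(1+o(1))\frac{(\Lambda-aD)^2R^2}{2\sigma_0^2}\Big).
\]
Since $\sigma_0<\sigma_1$, we can fix an integer $\Lambda$ with $(\Lambda-aD)/\sigma_0>\Lambda/\sigma_1$. Then $\PP(|x_\tau|\le DR\mid\xi\ge\Lambda R)\to0$.

For $t\ge\tau$, the process $x_t-e^{-(t-\tau)/2}x_\tau$ is independent of $(\xi,x_\tau)$. It is bounded by $R$ on $[\tau,T]$ with probability tending to one. If it is, and $|x_\tau|>DR$, then $|x_t|\ge R$ on $[\tau,T]$. This proves the first assertion.

Finally, $\E e^{x_T^2/4}=\sqrt2$, so Jensen's inequality gives $\E[x_T^2\mid\xi\ge\Lambda R]\le4\log(\sqrt2/p)$. By \eqref{eq:p}, this is $O(R^2)$.
\end{proof}

We now fix the constants. Choose $\kappa\in(0,1/100)$ with $2K\sqrt{6\kappa}\le1/4$. Then choose an integer $R\ge1$ so large that the moment bound of Lemma~\ref{lem:select} holds and
\begin{equation}\label{eq:constants}
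\PP\Big(\min_{[\tau,T]}|x|<R\ \Big|\ \xi\ge\Lambda R\Big)\le\frac{\kappa^2}{256},\qquad
\frac{3\sqrt\tau+1}{\lambda}\le\frac\kappa2,\quad\text{where }\lambda=\frac{\delta R\tau}4 .
\end{equation}
The selection probability $p>0$ is now a constant.

\subsubsection{Definition and Regularity of the Sensor}

Partition $\{1,\dots,d\}$ into blocks $I_0,\dots,I_n$, with $|I_j|=n^3$ for $j\ge1$ and $|I_0|=d-n^4\ge d/2$. The observation has three components $y=(y^{(1)},y^{(2)},y^{(3)})$, with values in $\R^d$, $\R^{d\times d}$ and $\R^{3n}$. Put
\[
\xi=y^{(1)}(\tau),\qquad \Xi=y^{(2)}(2\tau)-y^{(2)}(\tau).
\]

For a vector or matrix $u$, let $\bar u$ be obtained by rounding each entry down to $d^{-1}\mathbb Z$, and let
\[
\chi(u)=\min\big\{1,\ d^6\min_i\operatorname{dist}(u_i,d^{-1}\mathbb Z)\big\}.
\]
For any bounded function $A$, the map $u\mapsto\chi(u)A(\bar u)$ is Lipschitz with constant $d^6\sup|A|$. This is clear if $\bar u=\bar u'$. Otherwise the segment from $u$ to $u'$ meets a zero of $\chi$, so that $\chi(u)+\chi(u')\le d^6|u-u'|$.

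Define the selected sets
\[
S_j=\{i\in I_j:\xi_i\ge\Lambda R\},\qquad n_j=|S_j| .
\]
They depend only on $\bar\xi$, since $\Lambda R$ is an integer. Let $\bar\Xi_j$ be the $S_j\times S_j$ submatrix of $\bar\Xi$. Using a fixed deterministic polynomial-time eigenvector algorithm on its symmetric part, compute a rational vector $v_j$, supported on $S_j$, with
\begin{equation}\label{eq:eig}
|v_j|\le1,\qquad v_j^\top\bar\Xi_jv_j\ge\max_{|v|\le1}v^\top\bar\Xi_jv-1 .
\end{equation}
We take $v_j=0$ if $S_j$ is empty. For $0\le j\le n$ put
\[
q_j(x)=\psi\big(\langle v_j,\psi(x/R)\rangle/n\big).
\]
The sensor $h_f=(h^{(1)},h^{(2)},h^{(3)})$ is
\begin{align*}
h^{(1)}_i&=\delta\,\alpha_1(t)\,|x_i|,\\
h^{(2)}_{il}&=\frac{\delta R}{2\sqrt{n_j}}\,\alpha_2(t)\,\chi(\xi)\,\psi(x_i/R)\,\psi(x_l/R)\qquad\text{if }i,l\in S_j,\\
h^{(3)}&=n^{1/4}\,\alpha_3(t)\,\chi(\xi)\chi(\Xi)\,\Big(\min_j|q_j(x)|\Big)\,f\big(\sign q(x)\big).
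\end{align*}
All other entries of $h^{(2)}$ are zero, and $\sign0=1$.

\begin{proof}[Proof of Proposition~\ref{prop:embed}(i)]
At each time at most one component is non-zero, so we may bound their Lipschitz constants in $x$ separately. For $h^{(1)}$ the constant is at most $\delta$. For $u,u'\in[-1,1]^{n_j}$ we have $|uu^\top-u'u'^\top|\le2\sqrt{n_j}\,|u-u'|$. Summing squares over the disjoint sets $S_j$ gives the bound $\delta$ for $h^{(2)}$.

The map $q\mapsto(\min_j|q_j|)f(\sign q)$ is $\sqrt{3n}$-Lipschitz for the maximum norm on $q$. This is clear if $\sign q=\sign q'$. If the signs differ in coordinate $l$, then
\[
\min_j|q_j|+\min_j|q'_j|\le|q_l|+|q_l'|=|q_l-q'_l| .
\]
Each $q_j$ is $1/n$-Lipschitz in $x$. So $h^{(3)}$ has constant at most $\sqrt3\,n^{-1/4}$, which is below $\delta$ for large $n$.

The sensor uses $\xi$ only after time $\tau$, and $\Xi$ only after time $2\tau$. The components $h^{(2)}$ and $h^{(3)}$ are polynomially bounded. For fixed $(t,x)$, each is a function of the rounded data multiplied by the corresponding cutoffs. This gives Assumption~\ref{ass}(i). Apart from the one value of $f$, the formulas involve only polynomial-time operations, which gives the remaining claims.
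\end{proof}

\subsubsection{Hidden Bits with Large Margins}

We now evaluate these objects on the observation process $Y$. The components $Y^{(1)}$ and $Y^{(2)}$ are functions of $(X,V)$ which do not involve $f$.

\begin{lemma}[Synchronization]\label{lem:sync}
There are an event $\mathcal G$ of probability $1-o(1)$ and signs $\beta=(\beta_0,\dots,\beta_n)$, determined by $(X,V)$ and not depending on $f$, such that on $\mathcal G$:
\begin{enumerate}[label=(\roman*)]
\item $\chi(\xi)=\chi(\Xi)=1$;
\item $q_j(X_t)=\beta_j$ for all $j$ and all $t\in[2\tau,T]$;
\item $\langle\beta_0v_0,X_T\rangle\ge\sqrt{pd}/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a coordinate $i$ \emph{bad} if $\min_{[\tau,T]}|X^i|<R$. Let $\mathcal G$ be the event on which the following four statements hold for every $j$. Each fails, for some $j$, with probability $o(1)$.
\begin{itemize}
\item We have $\chi(\xi)=\chi(\Xi)=1$. Indeed, each entry of $\xi$ and $\Xi$ is the sum of an $N(0,\tau)$ variable and an independent variable. It lies within $d^{-6}$ of $d^{-1}\mathbb Z$ with probability $O(d^{-5})$, and there are $d+d^2$ entries.
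\item We have $n_j\ge p|I_j|/2$, and $S_j$ contains at most $\kappa^2n_j/64$ bad coordinates. Indeed, the pairs $(X^i,\xi_i)$ are independent copies of the pair in Lemma~\ref{lem:select}. Apply \eqref{eq:constants} and Hoeffding's inequality in each of the $n+1$ blocks, all of size at least $n^3$.
\item We have $\sum_{i\in S_0}(X^i_T)^2\le4K^2R^2n_0$. This follows from Lemma~\ref{lem:select} and the law of large numbers.
\item The $S_j\times S_j$ submatrix of $V^{(2)}_{2\tau}-V^{(2)}_\tau$ has operator norm at most $3\sqrt{\tau n_j}$. This increment is independent of $S_j$. By the standard bound for Gaussian matrices, the conditional probability of failure is at most $e^{-n_j/2}$.
\end{itemize}

Work on $\mathcal G$, fix $j$, and define the vectors
\[
e=n_j^{-1/2}(\sign X^i_T)_{i\in S_j},\qquad u_t=n_j^{-1/2}\big(\psi(X^i_t/R)\big)_{i\in S_j}.
\]
For $t\in[\tau,T]$ they agree except at bad coordinates. Hence $|u_t-e|\le\kappa/4$, and $\|u_tu_t^\top-ee^\top\|_{\mathrm{op}}\le\kappa/2$. The drift contributes
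\[
\lambda\sqrt{n_j}\cdot\frac2\tau\int\alpha_2(t)\,u_tu_t^\top\,dt
\]
to the $S_j\times S_j$ submatrix of $\Xi$. Rounding changes that submatrix by at most $n_j/d\le1$ in operator norm. By \eqref{eq:constants},
\[
\Big\|\frac{\bar\Xi_j}{\lambda\sqrt{n_j}}-ee^\top\Big\|_{\mathrm{op}}\le\frac\kappa2+\frac{3\sqrt\tau+1}{\lambda}\le\kappa .
\]
Testing \eqref{eq:eig} with $v=e$, and using $1/\lambda\le\kappa$, gives $\langle v_j,e\rangle^2\ge1-3\kappa$. Put $\beta_j=\sign\langle v_j,e\rangle$. Then
\[
|\beta_jv_j-e|^2\le6\kappa,\qquad \beta_j\langle v_j,u_t\rangle\ge\sqrt{1-3\kappa}-\kappa/4\ge1/2 .
\]
So $\beta_j\langle v_j,\psi(X_t/R)\rangle\ge\sqrt{n_j}/2$. This exceeds $n$ for large $n$, because $n_j\ge pn^3/2$. This proves (ii).

For $j=0$ we have $\langle e,X_T\rangle=n_0^{-1/2}\sum_{i\in S_0}|X_T^i|\ge\frac34R\sqrt{n_0}$. Therefore
\[
\langle\beta_0v_0,X_T\rangle\ge\Big(\frac34-2K\sqrt{6\kappa}\Big)R\sqrt{n_0}\ge\frac{\sqrt{n_0}}2\ge\frac{\sqrt{pd}}4 .
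\]
Outside $\mathcal G$, set all $\beta_j=1$.
\end{proof}

Define $(\Gamma w)(t)=\big(0,0,\,n^{1/4}w\int_0^t\alpha_3\big)$ and $Y^\circ=(Y^{(1)},Y^{(2)},V^{(3)})$. By Lemma~\ref{lem:sync},
\begin{equation}\label{eq:Y}
Y=Y^\circ+\Gamma f(\beta)\qquad\text{on }\mathcal G .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:embed}(ii)]
On $\mathcal G$ we have $Y^{(3)}_T=\frac\tau2n^{1/4}f(\beta)+V^{(3)}_T$. A Gaussian tail bound and a union bound over $3n$ coordinates give $\sign Y^{(3)}_T=f(\beta)$ with probability $1-o(1)$. Since $f$ is binding, there is a $Y$-measurable sign $\hat\beta$ equal to $\beta_0$ with probability $1-o(1)$.

The vector $\hat\beta v_0$ is $Y$-measurable and has norm at most one. By Cauchy--Schwarz, an event of probability $o(1)$ contributes $o(\sqrt d)$ to $\E|X_T|$. Hence Lemma~\ref{lem:sync}(iii) gives
\[
\big\|\E[X_T\mid Y]\big\|_{L^2}\ge\E\langle\hat\beta v_0,X_T\rangle\ge\sqrt{pd}/4-o(\sqrt d).
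\]
We may take $c=p/25$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}(iii)]
Let $s$ be uniform and independent of $(X,V)$. Then $s\odot\beta$ is also uniform and independent of $(X,V)$. Obtain $X^*$ from $X$ by multiplying the whole trajectory of block $I_j$ by $s_j\beta_j$, for each $j$. The law of $X$ is invariant under each fixed choice of flips, so $(X^*,V)$ has the law of $(X,V)$. Let $Y^*$ be the observation process generated by $(X^*,V)$. Then
\[
\E\langle F(Y),X_T\rangle=\E\langle F(Y^*),X_T^*\rangle .
\]

The components $h^{(1)}$ and $h^{(2)}$ are invariant under block flips. So the first two components of $Y^*$ are $Y^{(1)}$ and $Y^{(2)}$, and the cutoffs and the vectors $v_j$ are unchanged. Since $\psi$ is odd, on $\mathcal G$ we have $q_j(X^*_t)=s_j\beta_j\,q_j(X_t)=s_j$ for $t\in[2\tau,T]$. As in \eqref{eq:Y}, this gives
\[
Y^*=Y^\circ+\Gamma f(s)\qquad\text{on }\mathcal G .
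\]

Let $Z$ equal $\beta_0X_T$ on $I_0$ and zero elsewhere. Then $X_T^*-s_0Z$ is supported on the $n^4$ coordinates outside $I_0$. Its contribution to the expectation is at most $2\sqrt d\,n^2=o(d)$. An event of probability $o(1)$ also contributes $o(d)$, by Cauchy--Schwarz. This proves the identity. Finally, replace $(Y^\circ,Z)$ by zero on the event that $\|Y^\circ\|_\infty>d^2$ or $|Z|>2\sqrt d$. This event has probability $o(1)$, since $\E\|Y^\circ\|_\infty=O(d)$.
\end{proof}

\subsection{Construction of Neural Filters -- Proof of Proposition~\ref{prop:upper}}

Fix a clipping level $\rho\ge1$ and a tolerance $\eta\in(0,1)$, and let $\clip$ be the projection onto $[-\rho,\rho]^d$. We construct networks of size $\poly(d,\rho,1/\eta)$ whose squared error is
\begin{equation}\label{eq:target}
O\big(P/\rho^2+\rho^2d\,\eta\big).
\end{equation}
Choosing first $\rho$ and then $\eta$ proves the proposition. Two laws, or two random variables, are called \emph{close} if their total variation distance is $O(\eta)$. The parameters $N$, $B$ and $1/\mu$ below are chosen in this order, as sufficiently large polynomials in $d$ and $1/\eta$.

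\subsubsection{The Discrete Model}

Put $\Delta=T/N$ and $t_k=k\Delta$. Let $\omega_0=X_0$ and $\omega_k=(W_{t_k}-W_{t_{k-1}})/\sqrt\Delta$, so that $\omega=(\omega_0,\dots,\omega_N)$ has the standard Gaussian law $\gamma$. For $z=(z_1,\dots,z_N)\in\R^{mN}$, let $y[z]$ be the piecewise linear path from zero with increments $z$. Define
\begin{gather*}
x_0=\omega_0,\qquad x_{k+1}=x_k+\Delta\,b(t_k,x_k,y[z])+\sqrt\Delta\,\omega_{k+1},\qquad H_k=h(t_k,x_k,y[z]),\\
\ell(\omega,z)=\sum_{k<N}\Big(\langle H_k,z_{k+1}\rangle-\frac\Delta2|H_k|^2\Big),\qquad
\nu_z(d\omega)\propto e^{\ell(\omega,z)}\gamma(d\omega).
\end{gather*}
Note that $H_k$ depends on $z$ only through $z_1,\dots,z_k$.

Let $M_0=1+|X_0|+\|W\|_\infty$, and let $\osc$ denote the modulus of continuity at scale $\Delta$. Suppose that $X$ solves the signal equation along a continuous path $y$ with increments $z$. Assumption~\ref{ass}(i) and Gr\"onwall's inequality give, for $t\in[t_k,t_{k+1}]$,
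\begin{align}
|X_t|+|x_k|+|h(t,X_t,y)|+|H_k|&\le PM_0,\label{eq:growth}\\
|X_T-x_N|+|h(t,X_t,y)-H_k|&\le PM_0\,(\Delta+\osc W+\osc y).\label{eq:euler}
\end{align}
The path $y$ is held fixed here, so only the constant $LT$ is exponentiated.

For the same reason, on the box where all coordinates of $(\omega,z)$ are at most $B+1$ in absolute value, the functions $x_k$, $H_k$ and $\ell$ are bounded and Lipschitz with constants $\poly(d,N,B)$. By Assumption~\ref{ass}(ii), circuits of polynomial size compute them there to any inverse-polynomial accuracy.

Let $\bar\omega$ be the rounding of $\omega$ to the grid of mesh $\mu$. Let $\bar z$ be the randomized rounding of $z$ from Lemma~\ref{lem:networks}(ii), with $J\ge mN/\eta$. Write $\nu_z^B$ for $\nu_z$ conditioned on $\{|\omega|_\infty\le B\}$. For small enough $\mu$, the preceding paragraph has two consequences when $|\omega|_\infty,|z|_\infty\le B$:
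\begin{enumerate}[label=(R\arabic*)]
\item $\nu^B_z$ and $\nu^B_{\bar z}$ are close;
\item a polynomial-size circuit $A$ with values in $[-\rho,\rho]^d$ satisfies $|A(\bar\omega,\bar z)-\clip(x_N)|\le\eta$.
\end{enumerate}
In each case below we construct a randomized circuit which produces a sample $\omega'$ from the input $\bar z$. The neural filter is the network which Lemma~\ref{lem:networks}(ii) associates with the circuit $\bar z\mapsto A(\omega',\bar z)$.

\subsubsection{The Average Criterion}

\emph{Step 1: Comparison with the discrete model.} Regard $\PP$ as the law of $(X_0,W,Y)$. Let $\QQ$ be the law obtained when the drift of $Y$ on $[t_k,t_{k+1})$ is replaced by $H_k$. Given $(X_0,W)$, both drifts are bounded non-anticipative functionals of $Y$, by \eqref{eq:growth}. Also $\E(\osc W)^4+\E(\osc Y)^4\le P/N$. Girsanov's theorem and \eqref{eq:euler} therefore give
\[
\mathrm{KL}(\PP\,\|\,\QQ)=\frac12\sum_{k<N}\E\int_{t_k}^{t_{k+1}}|h(t,X_t,Y)-H_k|^2dt\le PN^{-1/2},
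\qquad \E|X_T-x_N|^2\le PN^{-1/2}.
\]
Choose $N$ so that both bounds are at most $\eta^2$. By Pinsker's inequality, $\PP$ and $\QQ$ are close. Under $\QQ$, the conditional law of $\omega$ given the whole path $Y$ is $\nu_z$.

Choose $B$ so that $|\omega|_\infty,|z|_\infty\le B$ with $\QQ$-probability at least $1-\eta$. By (R1), the law of $(\omega,\bar z,Y)$ under $\QQ$ is close to a law under which $\omega$ and $Y$ are conditionally independent given $\bar z$. Consequently, under $\QQ$,
\begin{equation}\label{eq:suff}
(\omega',\bar z)\text{ close to }(\bar\omega,\bar z)\quad\Longrightarrow\quad(\omega',\bar z,Y)\text{ close to }(\bar\omega,\bar z,Y).
\end{equation}

\emph{Step 2: Sampling without one-way functions.} Under $\QQ$, the conditional law of $z_{k+1}$ given $(\omega,z_1,\dots,z_k)$ is $N(\Delta H_k,\Delta I_m)$. Replace $H_k$ by its approximation computed from $(\bar\omega,\bar z_1,\dots,\bar z_k)$. Inside the box, and for small $\mu$, this changes each of the $N$ kernels by at most $\eta/N$ in total variation. Rounded Gaussian variables can be sampled to inverse-polynomial accuracy by polynomial-size circuits. Coupling step by step, we obtain a polynomial-size circuit
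\[
U\mapsto(\omega^\sharp(U),z^\sharp(U))
\]
whose output is close to $(\bar\omega,\bar z)$.

Apply Fact~\ref{fact:il} to the circuit $z^\sharp$, and let $I$ be the resulting inverter. Then $(\omega^\sharp(I(z^\sharp)),z^\sharp)$ is close to $(\omega^\sharp,z^\sharp)$. So $\omega'=\omega^\sharp(I(\bar z))$ satisfies the hypothesis of \eqref{eq:suff}.

\emph{Step 2$'$: Sampling in the conditionally Gaussian case.} Here $H_k$ is affine in $\omega$, so $\ell(\cdot,z)$ is a concave quadratic polynomial. Thus $\nu_z$ is Gaussian with precision matrix at least the identity. The coefficients of $\ell(\cdot,z)$ are determined by its values at polynomially many points of the box. They are therefore polynomially bounded, polynomially Lipschitz in $z$, and efficiently computable. It follows that $\nu_z$ and $\nu_{\bar z}$ are close for small $\mu$. By Cholesky factorization, a polynomial-size circuit produces $\omega'$ close to a rounded sample from $\nu_{\bar z}$. Again the hypothesis of \eqref{eq:suff} holds.

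\emph{Step 3: The error.} Let $F$ be the output of the network and put $A=A(\bar\omega,\bar z)$. By \eqref{eq:suff} and Lemma~\ref{lem:networks}(ii), $(F,Y)$ and $(A,Y)$ are close under $\QQ$, and hence under $\PP$. So the conditional laws of $F$ and $A$ given $Y$ have expected total variation distance $O(\eta)$. Both are supported in a cube of squared diameter $4\rho^2d$. Therefore
\[
\E\,\W(\hat\pi_F(Y),\pi_T)^2\le2\,\E|A-X_T|^2+O(\rho^2d\,\eta).
\]
We have $\E|X_T-\clip X_T|^2\le\E|X_T|^4/\rho^2\le P/\rho^2$. Together with Step~1 and (R2), this gives \eqref{eq:target}.

\subsubsection{The Robust Criterion}

Let the family be classical, let $y\in K_d$, and let $z$ be its increments. Consider the two laws of $(X_0,W)$ with densities proportional to $e^{\ell^y}$ and $e^{\ell(\omega,z)}$ with respect to the prior. Completing the square shows that both exponents are at most $mT/2$. By \eqref{eq:growth}, both are at least $-P$ with prior probability $1/2$ or more. Hence \emph{both densities are bounded by $e^P$}, uniformly in $y$. Since $M_0$ has Gaussian tails under the prior, $\pi_T^y$ has fourth moment at most $P$.

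Let $\mathcal E=\{M_0\le N^{1/16},\ \osc W\le N^{-1/4}\}$. Its complement has prior probability at most $PN\exp(-N^{1/8}/P)$. For a polynomial choice of $N$, it therefore has probability at most $\eta$ under both tilted laws. On $\mathcal E$, estimates \eqref{eq:growth} and \eqref{eq:euler} give
\[
|\ell^y-\ell(\omega,z)|+|X_T-x_N|\le PN^{-1/8}\le\eta .
\]
So the tilted laws are close. It follows that the law of $\clip(x_N)$ under $\nu_z$ approximates $\pi^y_T$ with the squared error \eqref{eq:target}. By the same density bound, $\nu_z$ is close to $\nu_z^B$ for a polynomial $B$, and hence to $\nu^B_{\bar z}$ by (R1).

It remains to sample $\bar\omega$ under $\nu^B_{\bar z}$. Take $B$ to be a multiple of $\mu$. The log-density $\ell(\omega,\bar z)-|\omega|^2/2$ is polynomially bounded on the box, and varies by at most $\eta$ on each grid cell. So a polynomial-size circuit computes positive integers $w(\bar\omega,\bar z)$, with polynomially many digits, which are proportional to the cell probabilities up to factors $e^{O(\eta)}$. Apply Fact~\ref{fact:jvv} to the set of pairs $(\bar\omega,i)$ with $1\le i\le w(\bar\omega,\bar z)$, and let $\omega'$ be the first component of the sample. Now (R2) and Lemma~\ref{lem:networks}(ii) give \eqref{eq:target}, uniformly in $y\in K_d$.\qed

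\subsection{Reduction from Maximum Cut -- Proof of Proposition~\ref{prop:np}}

Let $A$ be the adjacency matrix of a graph with $n$ vertices and edge set $E$, and put $Q(a)=-a^\top Aa$ for $a\in[-1,1]^n$. This function is $2n^{3/2}$-Lipschitz and affine in each coordinate. Its maximum is attained at some $a^*\in\{\pm1\}^n$ and equals
\[
Q^*=4\operatorname{maxcut}(A)-2|E| .
\]

Take $d=n^{14}$, and assign $k=n^{13}$ coordinates to each vertex. Let $u(i)$ be the vertex of coordinate $i$. Let $a(x)\in[-1,1]^n$ be the vector of block averages of $\psi(x)$; it is $k^{-1/2}$-Lipschitz in $x$. The path $y_{il}(t)=-A_{u(i)u(l)}\,t$ belongs to $K_d$. Since $|h|^2\le\delta^2d/4$,
\[
\ell^y=\frac{\delta n^{19}}2\int_0^TQ(a(X_t))\,dt+O(d).
\]
By independence of the coordinates, the event that $a^*_{u(i)}X^i_t\ge1$ for all $i$ and $t$ has prior probability $e^{-O(d)}$. On this event $Q(a(X_t))=Q^*$ for all $t$. So the posterior density on signal paths is at most
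\begin{equation}\label{eq:density}
\exp\Big(C_1d-\frac{\delta n^{19}}2\int_0^T\big(Q^*-Q(a(X_t))\big)dt\Big),
\end{equation}
where $C_1=C_1(\delta,T)$.

For $0<s\le T$, the variables $s^{-1}\sup_{T-s\le t\le T}|X^i_t-X^i_T|^2$ are independent under the prior. They have an exponential moment which is bounded uniformly in $s$. By Chernoff's bound, there is $C_2$ such that
\begin{equation}\label{eq:modulus}
\sup_{T-s\le t\le T}|X_t-X_T|^2\le C_2\,s\,d
\end{equation}
fails with prior probability at most $e^{-(C_1+1)d}$. By \eqref{eq:density}, it fails with posterior probability at most $e^{-d}$.

Take $s=1/(16C_2n^4)$. Under \eqref{eq:modulus}, we have $|Q(a(X_t))-Q(a(X_T))|\le2n^{3/2}\sqrt{C_2sn}=1/2$ on $[T-s,T]$. If in addition $Q(a(X_T))\le Q^*-1$, then \eqref{eq:density} is at most
\[
\exp\big(C_1n^{14}-\delta n^{15}/(64C_2)\big)=o(1).
\]
Hence $\pi_T^y\{x:Q(a(x))>Q^*-1\}=1-o(1)$, uniformly over graphs.

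Let $F$ be a polynomial-size neural filter with error at most one on $K_d$. It does not depend on the graph. In an optimal coupling, $F(y,U)$ lies within distance $2$ of a sample from $\pi_T^y$ with probability at least $3/4$. Such a displacement changes $Q\circ a$ by at most $4n^{3/2}k^{-1/2}=o(1)$. So, for large $n$,
\[
Q^*-\tfrac32<Q\big(a(F(y,U))\big)\le Q^*
\]
with probability at least $2/3$. Since $Q^*\in4\mathbb Z-2|E|$, this value determines $Q^*$, even when computed within $1/4$. By Lemma~\ref{lem:networks}(i), the maximum cut has polynomial-size randomized circuits. Repeating them and fixing the random bits \cite{Adleman} makes them deterministic. The problem is $\NP$-hard \cite{GJS}, so $\NP\subseteq\Ppoly$.\qed

\appendix
\section{Supplementary Material}

\subsection{Additional Background}

We use three published results in their non-uniform forms. Their reductions have polynomial overhead and treat one value of the security parameter at a time. They therefore apply to the notion of one-way function in Section~\ref{s:setting}.

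\begin{fact}[Impagliazzo--Luby \cite{IL}]\label{fact:il}
Suppose that one-way functions do not exist. For every circuit $f$ of size $S$ and every $\eta\in(0,1)$, there is a randomized circuit $I$ of size $\poly(S,1/\eta)$ such that $(I(f(U)),f(U))$ and $(U,f(U))$ have total variation distance at most $\eta$.
\end{fact}

\begin{fact}[Yao \cite{Yao}; H{\aa}stad--Impagliazzo--Levin--Luby \cite{HILL}]\label{fact:prg}
Suppose that one-way functions exist. There are an infinite set $\mathcal N$ and circuits $G_n:\{\pm1\}^n\to\{\pm1\}^{3n}$ of size $\poly(n)$, for $n\in\mathcal N$, with the following property. Every polynomial-size family of circuits distinguishes $G_n(U)$ from a uniform string with advantage tending to zero along $\mathcal N$.
\end{fact}

\begin{fact}[Jerrum--Valiant--Vazirani \cite{JVV}]\label{fact:jvv}
Suppose that $\NP\subseteq\Ppoly$. There are randomized circuits of size $\poly(S,1/\eta)$ which, given a satisfiable circuit of size $S$, sample within total variation distance $\eta$ of the uniform law on its satisfying assignments.
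\end{fact}

\subsection{Auxiliary Results}

The following simulations are standard. We include the argument to fix the conventions on precision.

\begin{lemma}[Networks and Circuits]\label{lem:networks}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A network of size $S$ can be evaluated within $2^{-k}$, on inputs bounded by $2^k$, by a circuit of size $\poly(S,k)$ which reads $\poly(S,k)$ digits of each input.
\item Let $J$ and $1/\mu$ be powers of two, and let $\zeta$ be uniform on $\{0,\mu/J,\dots,(J-1)\mu/J\}^q$. For $z\in\R^q$, let $\bar z$ be $z+\zeta$ rounded down to $\mu\mathbb Z^q$. Let $g$ be a randomized circuit of size $S$ with values in $[-\rho,\rho]^d$. There is a ReLU network of size $\poly(S,q,B,J,\rho,1/\mu)$, with values in this cube and with access to fair bits, which for each $z\in[-B,B]^q$ equals $g(\bar z)$ with probability at least $1-q/J$.
\end{enumerate}
\end{lemma}

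\begin{proof}
(i) An attention head returns convex combinations of affine images of its inputs. So each layer maps a ball of radius $r\ge1$ into a ball of radius $\poly(S)\,r$, with Lipschitz constant $\poly(S,r)$. Over at most $S$ layers, all values and all products of Lipschitz constants are at most $2^{\poly(S,k)}$. It is therefore enough to evaluate each layer to $\poly(S,k)$ digits. For the softmax, this is done after subtracting the largest score.

(ii) A difference of two ReLUs equals $\mathbf 1\{v\ge i\mu\}$ unless $v\in(i\mu-\mu/J,\,i\mu)$. For each coordinate of $z$, at most one of the $J$ shifts puts it in the union of these intervals. Outside this event, the binary digits of $\bar z$ are affine combinations of $O(B/\mu)$ such thresholds. Boolean gates are implemented exactly by $1-u$ and $\operatorname{ReLU}(u+v-1)$. The output is assembled from its digits by Horner's rule and then clipped to the cube.
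\end{proof}

\end{document}
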